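# Inadmissibility of variable selection in linear discriminant analysis on high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear discriminant rules are often justified by an oracle property: with high probability, the fitted rule is exactly Fisher's rule on the relevant variables. In this paper, we show that this property conflicts with admissibility. Consider two normal classes with an unknown common covariance matrix, $n$ training samples, any number of input variables, and a Bayes direction vector with at most $(n-2)/4$ nonzero entries. Suppose that a translation invariant linear rule discards some variables on an open set of training samples, and fits the others in a smooth and nondegenerate way. We prove that, if the rule is admissible, it must go on discarding those variables whatever values they take. Consequently, the concave penalized, LASSO, linear programming and screened independence rules are all inadmissible. For each of them, another rule has a strictly smaller error in both classes at every sparse parameter with distinct class means. The result is non-asymptotic, and it holds even for equal class sizes, where the oracle rule itself is admissible. In that case, we also give admissible rules that approximate the oracle rule without knowing the relevant variables.

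**Keywords:** admissibility, concave penalties, linear discriminant analysis, oracle property, variable selection, high dimension

## 1. Introduction

The Linear Discriminant Analysis (LDA) of Fisher (1936) separates two classes by an estimated hyperplane. When the number of input variables $p$ is much larger than the sample size $n$, it can be no better than guessing (Bickel and Levina, 2004). The usual remedy is to keep the hyperplane and let the sample decide which variables enter it.

Many rules of this kind are available. Fan and Fan (2008) screened the variables by their $t$-statistics, Cai and Liu (2011) used linear programming, and Mai *et al.* (2012) applied the Least Absolute Shrinkage and Selection Operator (LASSO) to a regression of the class labels. Optimal rates for selection and for classification were obtained by Kolar and Liu (2015) and Cai and Zhang (2019), respectively. Kwon *et al.* (2024) studied concave penalties such as those of Fan and Li (2001) and Zhang (2010). They proved a strong oracle property, under which the penalized rule equals Fisher's rule on the true signal set with probability tending to one. Fan *et al.* (2014) and Loh and Wainwright (2017) give results of the same type for other models. These works treat exact recovery of the oracle as the ideal, but they do not say whether a rule that achieves it can be uniformly improved.

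For a fixed set of variables, the classical results are reassuring. Ellison (1962), Das Gupta (1965), and Kiefer and Schwartz (1965) established the admissibility of likelihood ratio classification rules, the last with an unknown covariance matrix and without restricting the competitors. For equal class sizes, these results cover Fisher's rule. For selected variables, the known negative results concern estimation. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection inflates the maximal risk, which is a trade-off between parameters and does not imply inadmissibility. Preliminary test estimators of a normal mean are inadmissible (Sclove *et al.*, 1972), as is now understood through the smoothness of generalized Bayes estimators (Brown, 1986). That reasoning does not carry over to our problem. The misclassification loss is not strictly convex, and for $p>n$ the sufficient statistic lies on the boundary of its convex support.

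In this study, we prove that variable selection makes linear discriminant rules inadmissible in the sparse model for which they were designed, however large $p$ is. There are two main steps. First, we show that any rule that is randomized on a set of positive measure can be strictly improved at all sparse parameters simultaneously. This step uses complex affine subspaces of a sphere to remove any restriction on $p$. Second, we deduce a continuation theorem: an admissible linear rule that discards a variable cannot start to use it when that variable alone changes. No condition on eigenvalues, signal strength or class sizes is needed.

Section 2 describes the model and the sparse rules. Section 3 presents the main results, and Section 4 gives examples of inadmissible and admissible rules. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2. Sparse linear discriminant analysis

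### 2.1. Classification rules and their errors

Let $D$ be an $n\times p$ training matrix with independent rows, of which $n_c\ge1$ come from $N(\mu_c,\Sigma)$, $c\in\{0,1\}$. The training labels are fixed, and $\Sigma$ is positive definite. The Bayes direction vector is $\beta^{\rm BS}=\Sigma^{-1}(\mu_1-\mu_0)$. For an integer $s\ge1$, let

$$\Theta_s=\{(\mu_0,\mu_1,\Sigma):\|\beta^{\rm BS}\|_0\le s\}.$$

We call a vector $s$-sparse if it has at most $s$ nonzero entries.

An independent input $x$ is to be classified. Let $X$ be the $(n+1)\times p$ matrix obtained by appending the row $x^T$ to $D$, and let $f_c$ be its density when $x$ belongs to class $c$. A *rule* is a Borel function $\phi(X)=\phi(D,x)\in[0,1]$, the probability of choosing class 1. Its errors are

$${\rm err}_0(\phi)=\int\phi f_0\,dX,\qquad {\rm err}_1(\phi)=\int(1-\phi)f_1\,dX.$$

A rule is *admissible* on $\Theta_s$ if no rule has both errors at most as large throughout $\Theta_s$ and one of them smaller somewhere. We will prove more than inadmissibility. We say that $\phi$ is *strictly improvable* on $\Theta_s$ if a single rule $\phi'$ satisfies

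$${\rm err}_0(\phi')<{\rm err}_0(\phi)\quad\text{and}\quad{\rm err}_1(\phi')<{\rm err}_1(\phi)\tag{2.1}$$

at every point of $\Theta_s$ with $\mu_0\ne\mu_1$, with equalities when $\mu_0=\mu_1$. Such a rule stays inadmissible when eigenvalue or minimum signal conditions are added to the model. If the labels are random, applying (2.1) conditionally on them lowers the overall error for all class probabilities.

### 2.2. Sparse rules and the oracle rule

A rule is *linear* if $\phi(D,x)=I\{\hat\alpha(D)+\hat\beta(D)^Tx\ge0\}$, where $\hat\beta(D)=0$ is allowed. It is *translation invariant* if it is unchanged when one vector is added to every row of $X$.

Let $\hat\mu_c$ be the training means and $\hat\Sigma$ the pooled covariance matrix. Put $\hat\theta=\hat\mu_1-\hat\mu_0$ and $\hat m=(\hat\mu_0+\hat\mu_1)/2$. For $\mathcal S\subset\{1,\dots,p\}$ and a constant $t$, the *oracle rule* is $I(F^{\rm OR}_{\mathcal S}\ge0)$, where

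$$F^{\rm OR}_{\mathcal S}=(x-\hat m)_{\mathcal S}^T\hat\Sigma_{\mathcal{SS}}^{-1}\hat\theta_{\mathcal S}+t.\tag{2.2}$$

Let $Z$ be the centered version of $D$. Let $z\in\mathbb R^n$ equal $n/n_1$ on class 1 and $-n/n_0$ on class 0. The penalized rule of Mai *et al.* (2012) and Kwon *et al.* (2024) computes

$$\hat\beta^\lambda=\arg\min_\beta L_\lambda(\beta),\qquad L_\lambda(\beta)=\|z-Z\beta\|^2/2n+\sum_{j=1}^pJ_\lambda(|\beta_j|),$$

and chooses class 1 when

$$(x-\hat m)^T\hat\beta^\lambda+\frac{\hat\beta^{\lambda T}\hat\Sigma\hat\beta^\lambda}{\hat\theta^T\hat\beta^\lambda}\log(n_1/n_0)\ge0.\tag{2.3}$$

The least squares estimator $\hat\beta^{\rm OR}$ restricted to $\mathcal S$ is a positive multiple of $\hat\Sigma_{\mathcal{SS}}^{-1}\hat\theta_{\mathcal S}$. Hence (2.3) is the oracle rule with $t=\log(n_1/n_0)$ whenever $\hat\beta^\lambda=\hat\beta^{\rm OR}$.

## 3. Inadmissibility of variable selection

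Throughout Sections 3 and 4, we assume that $n\ge4s+2$. There is no upper bound on $p$.

### 3.1. Rotations of the sample

In $\mathbb R^{n+1}$, let $1_c$ indicate the training rows of class $c$, let $e$ indicate the last row, and put $\mathbf 1=1_0+1_1+e$. The full label vector is $y_c=1_1+ce$ when $x$ belongs to class $c$. Then

$$f_c(X)=K_c\,g(X)\exp(y_c^TX\beta^{\rm BS}),\tag{3.1}$$

where $K_c$ does not depend on $X$ and $g$ is the density of $n+1$ independent $N(\mu_0,\Sigma)$ rows. Let $\mathcal O$ be the group of orthogonal matrices of order $n+1$ that fix $\mathbf 1$. For $G\in\mathcal O$, the map $X\mapsto GX$ preserves both $g$ and Lebesgue measure.

### 3.2. Necessary conditions for admissibility

In this subsection, we give two conditions that apply to all rules, linear or not.

**Theorem 1.** *If $0<\phi<1$ on a set of positive Lebesgue measure, then $\phi$ is strictly improvable on $\Theta_s$.*

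We call four matrices $G_{ij}\in\mathcal O$, $i,j\in\{0,1\}$, a *square* if $G_{ij}^Ty_0$ does not depend on $i$ and $G_{ij}^Ty_1$ does not depend on $j$. A rule with values in $\{0,1\}$ *alternates* on the square at $X$ if

$$\phi(G_{00}X)=\phi(G_{11}X)\ne\phi(G_{10}X)=\phi(G_{01}X).$$

**Lemma 1.** *If a rule alternates on some square at every point of a set of positive measure, then it is strictly improvable on $\Theta_s$.*

**Remark 1.** (a) Applying Theorem 1 to the average of two rules shows that an admissible rule is determined almost everywhere by its error functions. (b) Lemma 1 adapts the switching argument used to decide whether a set or a binary matrix is determined by its marginals (Lorentz, 1949; Ryser, 1957). Switching preserves the errors, and Theorem 1 supplies the strict gain.

### 3.3. Continuation theorem

#### 3.3.1. Notations

Let $\mathcal T$ be the orthogonal complement of $\{1_0,1_1,e\}$, which has dimension $n-2$. Vectors with last entry zero are identified with vectors in $\mathbb R^n$. For $u\in\mathcal T$, put

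$$v_c=e-1_c/n_c,\qquad A_c(u)=uv_c^T-v_cu^T.$$

The rotation $\exp\{\epsilon A_c(u)\}$ fixes $\mathbf 1$ and $y_c$. It mixes $x$ with the training rows, and preserves the sufficient statistics of the sample in which $x$ has label $c$.

Let $q=|\mathcal S|$, and let $U\subset\mathbb R^{n\times q}$ be open. A *score on $\mathcal S$* is a function

$$F(X_{\mathcal S})=\alpha(D_{\mathcal S})+b(D_{\mathcal S})^Tx_{\mathcal S},\qquad D_{\mathcal S}\in U.$$

A rule *follows* $F$ on an open set $V\subset U\times\mathbb R^{n\times(p-q)}$ if, for almost every $D\in V$, we have $\phi(D,x)=I\{F(X_{\mathcal S})\ge0\}$ for all $x$. Thus the variables outside $\mathcal S$ are discarded on $V$. For a differentiable score, define $\ell_c(X_{\mathcal S})\in\mathcal T$ by

$$u^T\ell_c(X_{\mathcal S})=\frac{d}{d\epsilon}F\big(X_{\mathcal S}+\epsilon A_c(u)X_{\mathcal S}\big)\Big|_{\epsilon=0},\qquad u\in\mathcal T.$$

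For fixed $D_{\mathcal S}$, this vector is a polynomial in $x_{\mathcal S}$ of degree at most two.

#### 3.3.2. Main results

A score is *regular* if it satisfies the following conditions.

(C1) The functions $\alpha$ and $b$ are infinitely differentiable, and $b\ne0$ on $U$.

(C2) For each $D_{\mathcal S}\in U$ and $c\in\{0,1\}$, the vectors $\ell_c(X_{\mathcal S})$ span a space of dimension at least two as $x_{\mathcal S}$ ranges over the hyperplane $F=0$.

These conditions concern only the fit on the retained variables. Nothing is assumed about how those variables are chosen.

**Lemma 2.** *For $2\le q\le n-2$ and any $t$, the oracle score (2.2) is regular on an open set of full measure.*

**Theorem 2.** *Let $\phi$ be a translation invariant linear rule that follows a regular score $F$ on $\mathcal S$ on a nonempty open set $V$. Then either $\phi$ is strictly improvable on $\Theta_s$, or $\phi$ follows $F$ on the whole cylinder*

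$$\{D_{\mathcal S}:D\in V\}\times\mathbb R^{n\times(p-q)}.$$

In the second case, the rule ignores a discarded variable even when that variable separates the training classes by an arbitrarily large margin. This is incompatible with searching for the relevant variables.

**Corollary 1.** *Let $\mathcal S$ and $\mathcal S'$ be disjoint. Suppose that a translation invariant linear rule follows a regular score on $\mathcal S$ on one nonempty open set, and a regular score on $\mathcal S'$ on another. Then it is strictly improvable on $\Theta_s$. In particular, this holds if it equals the oracle rules for $\mathcal S$ and $\mathcal S'$ on two nonempty open sets, where $2\le|\mathcal S|,|\mathcal S'|\le n-2$.*

**Remark 2.** (a) Under the strong oracle property, the training samples that produce a given oracle rule form a set of positive measure for large $n$. This set has an interior point whenever its boundary is null, for example when it is semialgebraic. Under this proviso, no translation invariant linear procedure can have the strong oracle property for two such signal sets and be admissible for large $n$. (b) The conclusion does not depend on $t$ or on how a tuning parameter is chosen from $D$. (c) When $p\le(n-2)/4$, we may take $s=p$, and the improvement holds on the unrestricted model.

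## 4. Examples

### 4.1. Inadmissible rules

We consider concave, non-decreasing penalties with $J_\lambda(0)=0$ that equal a constant $J_\infty>0$ on $[a\lambda,\infty)$. This includes the class of Kwon *et al.* (2024), for which $J_\infty\le a\lambda^2$. In the next result, ties and undefined cases may be resolved in any way that yields a translation invariant linear rule.

**Corollary 2.** *For all $p\ge4$, all class sizes and all $\lambda>0$, the following rules are strictly improvable on $\Theta_s$.*

*(a) The rule (2.3) with a concave penalty satisfying $J_\infty<1$.*

*(b) The rule (2.3) with the LASSO penalty.*

*(c) The rule $(x-\hat m)^T\hat\beta\ge0$ of Cai and Liu (2011), where $\hat\beta$ minimizes $\|\beta\|_1$ subject to $\|\hat\Sigma\beta-\hat\theta\|_\infty\le\lambda$.*

*(d) The independence rule $\sum_j(x_j-\hat m_j)\hat\theta_j/\hat\Sigma_{jj}\ge0$, summed over the $q$ variables with the largest absolute $t$-statistics, where $2\le q\le\min\{p/2,n-2\}$.*

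### 4.2. Admissible rules

We next show that Corollary 1 depends on *exact* agreement with more than one oracle rule. Let $R_{\mathcal D,c}$ be the residual sum of squares of $y_c$ on $\tilde X_{\mathcal D}=(\mathbf 1,X_{\mathcal D})$. For $\kappa,\nu>0$, put

$$M_c=\sum_{1\le|\mathcal D|\le s}\det(\tilde X_{\mathcal D}^T\tilde X_{\mathcal D})^{-1/2}\exp\{-\kappa(R_{\mathcal D,c}+\nu|\mathcal D|)/2\},\qquad\phi_\kappa=I(M_1\ge M_0).$$

This rule tries both labels for $x$ and compares an information criterion averaged over models. It combines exponential weighting (Leung and Barron, 2006) with priors of the type introduced by Kiefer and Schwartz (1965).

Fix $\rho,\lambda>0$ and $1\le|\mathcal S|\le s$. Put $N=n+1$ and $\nu=4N\lambda^2/\rho+5$. Let $\bar Z$ be the centered version of $X$, and let $\hat\eta$ and $\hat r$ be the slope and residual from regressing $y_c$ on $\tilde X_{\mathcal S}$. Let $\mathcal A_c$ be the event that $\|\bar Zh\|^2\ge N\rho\|h\|^2$ for all $2s$-sparse $h$, and

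$$\|\bar Z^T\hat r\|_\infty\le N\lambda,\qquad\min_{j\in\mathcal S}\hat\eta_j^2\ge2(\nu+5)/(N\rho).$$

For $N\lambda^2\ge\rho$, these are, up to constants, the sparse Riesz and uniqueness conditions used by Kwon *et al.* (2024).

**Theorem 3.** *Every $\phi_\kappa$ is admissible on $\Theta_s$. If $n_0=n_1$, then the oracle rule $\phi_{\mathcal S}$ with $t=0$ is also admissible on $\Theta_s$, and under each density $f_c$,*

$$\limsup_{\kappa\to\infty}\mathbf P(\phi_\kappa\ne\phi_{\mathcal S})\le1-\mathbf P(\mathcal A_c).$$

## 5. Concluding remarks

We proved that standard sparse linear discriminant rules can be improved in both classes at every sparse parameter with distinct means, in any dimension. For equal class sizes, each oracle rule is admissible, and so is a smooth aggregate that approximates all of them. Admissibility is lost when a linear rule is required to reproduce several of them exactly.

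The improvement in Theorem 1 comes from an existence argument, and we do not bound its size. Finding a computable dominating rule remains open. The condition $s\le(n-2)/4$ has the right order for our method. Indeed, Lemma 4 below fails when $\min\{s,p\}\ge n-1$, because the transform there then averages to zero over all directions of a fixed length. We do not know whether the rules in Corollary 2 are admissible on the unrestricted model when $p>n$.

## Appendix

Norms of vectors are Euclidean unless indicated, and $\|X\|$ is the spectral norm. Measures on spheres and compact groups are the invariant probability measures.

**Lemma 3.** *Let $H$ be a complex matrix with $p$ columns, any $2s$ or fewer of which are linearly independent. There is a homogeneous complex polynomial $Q$ of positive degree such that ${\rm Re}\,Q(H\beta)>0$ for all nonzero $s$-sparse $\beta\in\mathbb R^p$.*

**Proof.** Let $\mathcal D$ and $\mathcal D'$ range over the nonempty index sets of size at most $s$. For $j\in\mathcal D$, independence gives a complex linear form $l_{\mathcal D,\mathcal D',j}$ that maps $H\beta$ to $\beta_j$ whenever $\beta$ is supported in $\mathcal D\cup\mathcal D'$. The polynomials

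$$Q_{\mathcal D}=\prod_{\mathcal D'}\prod_{j\in\mathcal D}l_{\mathcal D,\mathcal D',j}^{\,2(s!)/|\mathcal D|}$$

are homogeneous of one common degree. If a real $\beta$ has support $\mathcal D$, then $Q_{\mathcal D}(H\beta)>0$. If a nonzero $s$-sparse $\beta$ has a support that does not contain $\mathcal D$, then $Q_{\mathcal D}(H\beta)=0$, as is seen by taking $\mathcal D'$ to be that support.

Let $\mathcal K_k$ be the compact set of real $k$-sparse unit vectors. We construct $Q_k$ with ${\rm Re}\,Q_k(H\beta)>0$ on $\mathcal K_k$, starting from $Q_0=0$. The polynomial $P_k=\sum_{|\mathcal D|=k}Q_{\mathcal D}$ satisfies $P_k(H\beta)\ge0$ on $\mathcal K_k$, with strict inequality off $\mathcal K_{k-1}$. The set $\{\beta\in\mathcal K_k:{\rm Re}\,Q_{k-1}(H\beta)\le0\}$ is compact and disjoint from $\mathcal K_{k-1}$. Hence $Q_k=Q_{k-1}+CP_k$ works for large $C$. Take $Q=Q_s$. □

Let $\mathcal E=\{\mathbf 1,y_0\}^\perp$, let $\mathbb S$ be its unit sphere, and put $r=v_0/\|v_0\|\in\mathbb S$. The tangent space of $\mathbb S$ at $r$ is $\mathcal T$. Choose orthonormal $t_1,\dots,t_{4s}\in\mathcal T$, and let $W$ have columns $t_{2j-1}+\sqrt{-1}\,t_{2j}$, $j\le2s$. Then $W^TW=0$, where the transpose is not conjugated. The map $X\mapsto W^TX$ is onto $\mathbb C^{2s\times p}$, so $W^TX$ satisfies the hypothesis of Lemma 3 for almost every $X$.

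**Lemma 4.** *Fix such an $X$. Let $B\subset\mathbb S$ be a Borel set with density one at $r$, and put $B_\delta=\{\xi\in B:\|\xi-r\|<\delta\}$. There are $\delta>0$ and a real polynomial $h$ such that, for $\psi=I_B+hI_{B_\delta}$, the transform*

$$\Lambda(\beta)=\int_{\mathbb S}\psi(\xi)\exp\{(\xi-r)^TX\beta\}\,d\xi$$

*vanishes at $\beta=0$ and is positive at every nonzero $s$-sparse $\beta$.*

**Proof.** All vectors $\beta$ below are $s$-sparse. Take $Q$ from Lemma 3 with $H=W^TX$, and let $m$ be its degree. By compactness, ${\rm Re}\,Q(W^TX\beta)\ge c_1\|\beta\|^m$ for some $c_1>0$. Write $E_\beta(\xi)=\exp\{(\xi-r)^TX\beta\}$.

First, we control large $\beta$. For $\beta\ne0$, we have $W^TX\beta\ne0$, so $X\beta$ has a nonzero component in $\mathcal T$. Since $r$ is a density point, $\int_B\{(\xi-r)^TX\beta\}_+\,d\xi>0$. By compactness, there is $c_2>0$ such that $(\xi-r)^TX\beta\ge c_2\|\beta\|$ on a subset of $B$ of measure at least $c_2$. Therefore $\int_BE_\beta\ge c_2\exp(c_2\|\beta\|)$. Fix $\delta\in(0,1)$ with $2\delta\|X\|<c_2$, and put

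$$w(\beta)=\|\beta\|^{m+1}\exp(2\delta\|X\|\|\beta\|).$$

A polynomial that vanishes almost everywhere on $B_\delta$ vanishes on $\mathbb S$. Thus integration over $B_\delta$ defines an inner product on the polynomials of degree at most $m$ restricted to $\mathbb S$. It follows that, for some real polynomial $h_1$, the function $\psi_1=I_B+h_1I_{B_\delta}$ is orthogonal to all those polynomials. Its transform $\Lambda_1$ is $O(\|\beta\|^{m+1})$ on bounded sets, and

$$\Lambda_1(\beta)\ge c_2\exp(c_2\|\beta\|)-C_1\exp(\delta\|X\|\|\beta\|)\ge w(\beta)$$

for all large $\|\beta\|$. Consequently, for a sufficiently large $C_2$,

$$\Lambda_1(\beta)+C_2\,{\rm Re}\,Q(W^TX\beta)\ge w(\beta)\quad\text{for all }\beta.\tag{A.1}$$

Second, we approximate the polynomial term by an integral over $B_\delta$. Let $\mathcal H$ be the Hilbert space of square integrable holomorphic functions on the ball of radius $2\delta$ about $r$ in the complexification of $\mathcal E$. Consider the continuous linear functionals

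$$T_h(f)=\int_{B_\delta}hf\,d\xi,\qquad T(f)=Q(\partial_\zeta)f(r+W\zeta)\big|_{\zeta=0},$$

where $h$ is a complex polynomial. Suppose that $T_h(f)=0$ for every $h$. Then $f=0$ almost everywhere on $B_\delta$, and by analyticity $f=0$ on the spherical cap of radius $\delta$ about $r$. The holomorphic function

$$u\mapsto f\big(u+\sqrt{1-u^Tu}\,r\big)$$

vanishes for small real $u\in\mathcal T$, and hence for small complex $u$. Taking $u=W\zeta$, for which $u^Tu=0$, gives $T(f)=0$. Therefore $T$ lies in the norm closure of the linear space $\{T_h\}$.

The approximation can be made exact on the polynomials of degree at most $m$. Indeed, the restrictions of the $T_h$ to those polynomials form a finite-dimensional space, which is closed and so contains the restriction of $T$. A fixed linear right inverse of the restriction map then corrects an approximating sequence by terms that tend to zero.

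The difference between $E_\beta$ and its Taylor polynomial of degree $m$ at $r$ has $\mathcal H$-norm at most $C_3w(\beta)$. Also $T(E_\beta)=Q(W^TX\beta)$. Hence there is a polynomial $h_2$ with

$$|T_{h_2}(E_\beta)-Q(W^TX\beta)|\le w(\beta)/(2C_2)\quad\text{for all }\beta.$$

For $h=h_1+C_2\,{\rm Re}\,h_2$, we obtain $\Lambda(0)=0$ and, from (A.1), $\Lambda\ge w/2$. □

**Proof of Theorem 1.** Let $\mathcal O_0\subset\mathcal O$ be the subgroup that fixes $y_0$, and let $\mathcal O_*\subset\mathcal O_0$ be the subgroup that also fixes $y_1$, or equivalently $r$. By (3.1), averaging $\phi$ over $\mathcal O_*$ preserves both errors. The average still lies in $(0,1)$ on a set of positive measure. We may therefore assume that, for some $\eta>0$, the set $\mathcal B=\{\eta\le\phi\le1-\eta\}$ has positive measure and is $\mathcal O_*$-invariant.

Put $B^X=\{G^Tr:G\in\mathcal O_0,\ GX\in\mathcal B\}$. By invariance, $G^Tr\in B^X$ if and only if $GX\in\mathcal B$. Also $B^{GX}=GB^X$. Apply Lebesgue's density theorem on $\mathbb S$ for each $X$, and then Fubini's theorem in $(G,X)$. This shows that $r$ is a density point of $B^X$ for almost every $X\in\mathcal B$.

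For these $X$, Lemma 4 gives a function $\psi_X$ that vanishes off $B^X$. The set of valid triples $(X,\delta,h)$ is Borel, since the transform is continuous in $\beta$ and its positivity can be checked on countably many compact sets. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), a Borel subset of a product of standard Borel spaces has a universally measurable selector on its projection. We may thus choose $(\delta,h)$ to be Borel in $X$ outside a null set. Multiply $\psi_X$ by a positive Borel factor so that $|\psi_X|\le\eta$, and set $\psi_X=0$ for all other $X$. Let $\Lambda_X$ be the transform of $\psi_X$, and define

$$\Psi(X)=\int_{\mathcal O_0}\psi_{G^TX}(G^Tr)\,dG.$$

Then $|\Psi|\le\eta$ and $\Psi=0$ off $\mathcal B$, so $\phi+\Psi$ is a rule.

Let $\omega=y_1^Tr>0$. For $G\in\mathcal O_0$, (3.1) gives

$$f_0(GX)=f_0(X),\qquad f_1(GX)=f_1(X)\exp\{\omega(G^Tr-r)^TX\beta^{\rm BS}\}.$$

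A change of variables yields

$$\int\Psi f_0=\int\Lambda_X(0)f_0(X)\,dX=0,\qquad\int\Psi f_1=\int\Lambda_X(\omega\beta^{\rm BS})f_1(X)\,dX.$$

The last integral is positive for every nonzero $s$-sparse $\beta^{\rm BS}$, and is zero for $\beta^{\rm BS}=0$. Thus $\phi+\Psi$ lowers ${\rm err}_1$ and preserves ${\rm err}_0$. Interchanging the classes and averaging the two improved rules proves (2.1). □

**Proof of Lemma 1.** After restricting to a subset $\mathcal B$ of positive measure, we may assume that $\phi(G_{00}X)$ is constant on $\mathcal B$. Put $\Psi=\sum_{i,j}(-1)^{i+j}I_{G_{ij}\mathcal B}$. By (3.1), $f_0(G_{ij}X)$ does not depend on $i$, and $f_1(G_{ij}X)$ does not depend on $j$. Hence $\int\Psi f_c=0$ for both $c$ and all parameters. Take $\phi+\Psi/3$ if the constant is 0, and $\phi-\Psi/3$ if it is 1. This rule has the same errors as $\phi$ and lies in $(0,1)$ on $\bigcup G_{ij}\mathcal B$. Theorem 1 applies. □

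**Lemma 5.** *For nonzero orthogonal $u_0,u_1\in\mathcal T$, there is a square that depends smoothly on $(\epsilon,u_0,u_1)$, has $G_{00}=I$, and satisfies*

$$G_{ij}=I+\epsilon\{iA_0(u_0)+jA_1(u_1)\}+O(\epsilon^2).\tag{A.2}$$

**Proof.** Put

$$m_0=u_0+\tfrac\epsilon2\|u_0\|^2v_0,\qquad m_1=u_1+\tfrac\epsilon2\|u_1\|^2v_1-\tfrac{\epsilon^2}4\|u_1\|^2(v_0^Tv_1)u_0.$$

Then $m_0\perp m_1$ and $m_c\perp\mathbf 1,y_c$. Let $P_c$ and $S_c$ be the reflections in $m_c^\perp$ and $u_c^\perp$, respectively. The $P_c$ commute, and the $S_c$ commute and fix $\mathbf 1,y_0,y_1$. Thus $G_{ij}=S_0^iS_1^jP_0^iP_1^j$ satisfies $G_{ij}^Ty_0=P_1^jy_0$ and $G_{ij}^Ty_1=P_0^iy_1$. Direct expansion gives $S_cP_c=I+\epsilon A_c(u_c)+O(\epsilon^2)$. Since $S_1$ commutes with $A_0(u_0)$, (A.2) follows. □

In the next lemma and the proof of Theorem 2, $\phi$ is a linear rule that is not strictly improvable, and $F$ is a regular score. Let $E$ be the union of all open sets on which $\phi$ follows $F$. Taking a countable subcover shows that $\phi$ follows $F$ on $E$. We write $X^-$ for the first $n$ rows of $X$.

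**Lemma 6.** *Let $Y^*\in\mathbb R^{(n+1)\times q}$ satisfy $F(Y^*)=0$, and let its first $n$ rows be $D_{\mathcal S}$ for some $D\in E$. Suppose that $\ell_c=\ell_c(Y^*)\ne0$ for both $c$. Let $u_0,u_1\in\mathcal T$ be nonzero and orthogonal, with $u_c\perp\ell_c$ and with $u_1$ not a multiple of $\ell_0$. Then, for all small $\epsilon>0$, there are matrices $G^\epsilon_{ij}$ satisfying (A.2) with the following property. For every $X$ with $X_{\mathcal S}=Y^*$,*

$$(G^\epsilon_{10}X)^-,\ (G^\epsilon_{01}X)^-,\ (G^\epsilon_{11}X)^-\in E\quad\Longrightarrow\quad X^-\in E.$$

**Proof.** The map $(u_0,u_1)\mapsto(\ell_0^Tu_0,\ell_1^Tu_1,u_0^Tu_1)$ is a submersion at the given pair. Hence there is a smooth family of orthogonal pairs $u_c(\tau)$, for $\tau=(\tau_0,\tau_1)$ near zero, with $u_c(0)=u_c$ and $\ell_c^Tu_c(\tau)=\tau_c$. Let $G_{ij}(\epsilon,\tau)$ be the squares from Lemma 5, and put $F_{ij}=F(G_{ij}(\epsilon,\tau)Y)$. Taylor's formula gives smooth functions $\Phi$ and $\Xi$ of $(Y,\epsilon,\tau)$ such that

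$$(F_{10}-F_{00},\,F_{01}-F_{00})=\epsilon\Phi,\qquad F_{11}-F_{10}-F_{01}+F_{00}=\epsilon^2\Xi,$$

and $\Phi(Y^*,0,\tau)=\tau$. By the implicit function theorem, there is $\tau^\epsilon=O(\epsilon)$ at which $F_{10}=F_{01}=0$ for $Y=Y^*$. Set $G_{ij}^\epsilon=G_{ij}(\epsilon,\tau^\epsilon)$.

Fix a small $\epsilon$. The map $\tau\mapsto(F_{10},F_{01})$ is locally invertible. For $Y$ near $Y^*$, let $\tau(Y)$ be its zero near $\tau^\epsilon$, and let $h(Y)$ be the value of $F_{11}$ there. We have $\nabla\tau(Y^*)=O(1/\epsilon)$ and $h=-F+\epsilon^2\Xi$. Thus

$$\nabla h(Y^*)=-\nabla F(Y^*)+O(\epsilon)\ne0.$$

We claim that $F(Y)h(Y)\le0$ near $Y^*$. Complete $Y$ to a matrix with $p$ columns, using the remaining columns of $D$ and zeros in the last row. As $\epsilon$ is small and $E$ is open, all four rotated matrices have training parts in $E$. If $F(Y)h(Y)>0$, a small change of $\tau(Y)$ gives $F_{10}$ and $F_{01}$ the sign opposite to that of $F_{00}$ and $F_{11}$. Then $\phi$ alternates almost everywhere on an open set, contrary to Lemma 1. This proves the claim.

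Since $\nabla h\ne0$, the function $h$ takes both signs near any of its zeros. The claim therefore gives $F(Y)h(Y)<0$ whenever $F(Y)\ne0$. For such $Y$, there are values of $\tau$ arbitrarily close to $\tau(Y)$ with

$${\rm sign}\,F_{10}={\rm sign}\,F_{01}=-{\rm sign}\,F_{11}={\rm sign}\,F(Y).\tag{A.3}$$

Note that (A.3) involves only the columns in $\mathcal S$.

Now let $X$ satisfy the premise, and let $X'$ be close to $X$ with $F(X'_{\mathcal S})\ne0$. Choose $\tau$ as in (A.3) for $Y=X'_{\mathcal S}$, close enough to $\tau^\epsilon$ that the three rotated training parts lie in $E$. These properties persist near $X'$ with $\tau$ fixed. To avoid alternation, $\phi$ must equal $I(F\ge0)$ almost everywhere near $X'$. The set $F=0$ is null, so the same equality holds almost everywhere on a product neighborhood $V'\times B'$ of $X$, where $B'$ is an open ball of inputs $x$.

Shrink $V'$ so that the hyperplane $F=0$ meets $B'$ for each training matrix in $V'$. A linear classifier that agrees with $I(F\ge0)$ almost everywhere on such a ball agrees with it for all $x$. Hence $\phi$ follows $F$ on $V'$, and $X^-\in E$. □

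**Proof of Theorem 2.** Suppose that $\phi$ is not strictly improvable. Fix $k\notin\mathcal S$, and let $D[u]$ be the matrix obtained by adding $u\in\mathbb R^n$ to column $k$ of $D$. Since $V\subset E$, it suffices to show that $D\in E$ implies $D[u]\in E$ for all $u$. Translation invariance gives this for constant vectors $u$.

First, we prove it for $u\in\mathcal T$. If it fails, let $u^*\in\mathcal T$ have the smallest norm subject to $D[u^*]\notin E$. This vector exists and is nonzero because $E$ is open. By (C2), for each $c$, the points of the hyperplane $F=0$ at which $\ell_c$ is a multiple of $u^*$ form a proper algebraic subset. Choose $x_{\mathcal S}$ on the hyperplane outside both subsets.

Let $u_c'$ be the projection of $-u^*$ onto $\ell_c^\perp$, so that $u_c'^Tu^*<0$. Since $\dim\mathcal T\ge4$, there is a unit vector $w\in\mathcal T$ orthogonal to $u^*,\ell_0,\ell_1$. Put

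$$u_0=\gamma\{u_0'-(u_0'^Tu_1')w\},\qquad u_1=\gamma(u_1'+w).$$

This pair satisfies the conditions of Lemma 6. For small $\gamma>0$ and $(i,j)\ne(0,0)$, we have $\|u^*+iu_0+ju_1\|<\|u^*\|$.

Let $X$ have training part $D[u^*]$. Let its last row equal $x_{\mathcal S}$ on $\mathcal S$, $1/\epsilon$ in column $k$, and zero elsewhere. Since $A_c(u_c)e=u_c$, (A.2) gives

$$(G_{ij}^\epsilon X)^-=D[u^*+iu_0+ju_1]+O(\epsilon).$$

For small $\epsilon$, the three matrices with $(i,j)\ne(0,0)$ lie in $E$. Lemma 6 gives $D[u^*]\in E$, a contradiction. Thus $E$ is invariant under adding elements of $\mathcal T$ to column $k$.

Second, we prove it for $u=t1_1$. If it fails, let $t^*\ne0$ have the smallest absolute value subject to $D[t^*1_1]\notin E$. Choose $x_{\mathcal S}$ on the hyperplane with $\ell_0,\ell_1\ne0$. Choose orthonormal $u_0,u_1\in\mathcal T$ orthogonal to both $\ell_0$ and $\ell_1$, and put

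$$w=t^*(n_0u_0-n_1u_1)/3.$$

Let $X$ have training part $D[t^*1_1+w/\epsilon]$, and let its last row equal $x_{\mathcal S}$ on $\mathcal S$ and zero elsewhere. The training part of $A_c(u_c)w$ is $(u_c^Tw)1_c/n_c$. Hence

$$(G_{ij}^\epsilon X)^-=D\big[t^*1_1+w/\epsilon+t^*(i1_0-j1_1)/3\big]+O(\epsilon).$$

By the first step and translation invariance, membership in $E$ is unchanged if we delete $w/\epsilon$ and replace $1_0$ by $-1_1$. What remains is

$$D\big[t^*\{1-(i+j)/3\}1_1\big]+O(\epsilon),$$

which lies in $E$ for $(i,j)\ne(0,0)$ and small $\epsilon$. Lemma 6 and the first step give $D[t^*1_1]\in E$, a contradiction.

The constant vectors, $\mathcal T$ and $1_1$ span $\mathbb R^n$, which completes the proof. □

**Proof of Lemma 2.** Drop the subscript $\mathcal S$. Put $\Gamma=(n-2)\hat\Sigma$ and $b=\Gamma^{-1}\hat\theta$, and rescale the score to $F=b^T(x-\hat m)+t/(n-2)$. Let $u\in\mathcal T$ and $d=D^Tu$. In the direction $A_c(u)X$, the derivatives of $x$, $\hat\mu_c$ and $\Gamma$ are

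$$-d,\qquad d/n_c,\qquad d(x-\hat\mu_c)^T+(x-\hat\mu_c)d^T,$$

and the other mean has derivative zero. Thus $u^T\ell_c=-d^T\gamma_c$, where

$$\gamma_c=\Big\{1+\frac1{2n_c}+(x-\hat m)^T\Gamma^{-1}(x-\hat\mu_c)\Big\}b+k_c\Gamma^{-1}(x-\hat m)\tag{A.4}$$

and $k_c=b^T(x-\hat\mu_c)+(-1)^c/n_c$. On the hyperplane $F=0$,

$$k_c=-t/(n-2)+(-1)^c(b^T\hat\theta/2+1/n_c)$$

does not depend on $x$. Let $U$ be the set on which $\Gamma$ is invertible, $\hat\theta\ne0$ and $k_0k_1\ne0$. It is open and has full measure.

Take a nonzero $w\perp b$, and move $x$ in the hyperplane along $w$. Then $\gamma_c$ is a quadratic polynomial with leading coefficient $(w^T\Gamma^{-1}w)b$, while $w^T\gamma_c$ has slope $k_cw^T\Gamma^{-1}w\ne0$. So the span of the values of $\gamma_c$ contains $b$ and a vector not orthogonal to $w$. Since $u\mapsto D^Tu$ maps $\mathcal T$ onto $\mathbb R^q$, (C2) follows. □

**Proof of Corollary 1.** If the rule is not strictly improvable, Theorem 2 gives two cylinders on which it follows the two scores. They have a nonempty open intersection because $\mathcal S$ and $\mathcal S'$ are disjoint. Almost everywhere on that intersection, the fitted hyperplane has a nonzero normal vector supported in both sets, which is impossible. The last assertion follows from Lemma 2. □

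**Proof of Corollary 2.** In each case, we find a nonempty open set on which the rule follows a regular score on $\mathcal S$. Permuting the columns gives a second such set for a disjoint $\mathcal S'$, and Corollary 1 applies. In (a) to (c), we take $\mathcal S=\{1,2\}$.

(a) Let $l_{\mathcal D}$ be the minimum of $\|z-Z\beta\|^2/2n$ over vectors supported in $\mathcal D$. Note that $l_\emptyset=n^2/(2n_0n_1)\ge2>2J_\infty$. Take orthonormal $u,u',u''\in\mathcal T$, and consider the design with columns

$$Z_1=u+\delta z,\qquad Z_2=u-\delta z,\qquad Z_j=u'+ju''\quad(j\ge3).$$

Any two columns are independent, and $l_{\mathcal S}=0$. For small $\delta>0$, there are $\gamma\in(0,J_\infty)$ and a bounded open neighborhood $V$ of this design on which

$$l_{\mathcal S}<\gamma,\qquad l_{\mathcal D}>2J_\infty+2\gamma\quad\text{for all }\mathcal D\ne\mathcal S\text{ with }|\mathcal D|\le2.$$

These bounds also hold on $\epsilon V$. For a design in $\epsilon V$, let $\beta$ satisfy $L_\lambda(\beta)\le l_{\mathcal S}+2J_\infty$, as $\hat\beta^{\rm OR}$ does. Concavity gives $J_\lambda(t)\ge J_\infty\min\{1,t/(a\lambda)\}$. Hence $\mathcal D=\{j:|\beta_j|\ge a\lambda\}$ has at most two elements, and $\|\beta_{\mathcal D^c}\|_1\le3a\lambda$. The coordinates outside $\mathcal D$ contribute $O(\epsilon)$ to $Z\beta$, so $\mathcal D=\mathcal S$ for small $\epsilon$. Expanding the loss at $\hat\beta^{\rm OR}$ now gives

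$$L_\lambda(\beta)\ge l_{\mathcal S}+2J_\infty+\|Z(\beta-\hat\beta^{\rm OR})\|^2/2n+\{J_\infty/(a\lambda)-O(\epsilon)\}\|\beta_{\mathcal S^c}\|_1.$$

Thus $\hat\beta^{\rm OR}$ is the unique global minimizer on $\epsilon V$, and Lemma 2 applies.

(b), (c) Put $\iota=(1,1)^T$. Choose $D^*$ with $\hat\Sigma_{\mathcal{SS}}=I$, with $\hat\theta_{\mathcal S}$ a positive multiple of $\iota$, and with all other columns zero. Choose the multiple so that $k_0k_1\ne0$ in the proof of Lemma 2, for the relevant $t$. For large $R$ and all $D$ near $RD^*$, the two solutions are unique, are supported on $\mathcal S$, and equal

$$(Z_{\mathcal S}^TZ_{\mathcal S}/n)^{-1}(\hat\theta_{\mathcal S}-\lambda\iota)\qquad\text{and}\qquad\hat\Sigma_{\mathcal{SS}}^{-1}(\hat\theta_{\mathcal S}-\lambda\iota),$$

respectively. For (b), both entries are positive and the subgradient inequalities outside $\mathcal S$ are strict. For (c), the displayed vector is positive and feasible. Let $w$ equal the positive vector $\hat\Sigma_{\mathcal{SS}}^{-1}\iota$ on $\mathcal S$ and zero elsewhere. Then $|(\hat\Sigma w)_j|<1$ outside $\mathcal S$, and every feasible $\beta$ satisfies

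$$\|\beta\|_1\ge w^T\hat\Sigma\beta\ge w_{\mathcal S}^T(\hat\theta_{\mathcal S}-\lambda\iota),$$

with equality throughout only at the displayed vector.

Dividing the data by $R$ replaces $\lambda$ by $\lambda/R$ in both scores. As $R\to\infty$, they converge locally, with their derivatives, to positive multiples of oracle scores. Condition (C2) is preserved by positive smooth multipliers and by small changes in a score and its first derivatives. Hence both scores are regular near $RD^*$ for large $R$.

(d) Take the open set on which the $t$-statistics in $\mathcal S$ are strictly the largest in absolute value and $\hat\Sigma_{\mathcal{SS}}$ is invertible. The score is a sum of one-dimensional Fisher scores, so (A.4) applies coordinatewise with $b_j=\hat\theta_j/\Gamma_{jj}$. At $x=\hat m$, the vector $\gamma_c$ is a positive multiple of $b$. For a nonzero $w\perp b$, the derivative of $w^T\gamma_c$ along $w$ at that point is

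$$(-1)^c\sum_{j\in\mathcal S}w_j^2(b_j\hat\theta_j+1/n_c)/\Gamma_{jj}\ne0.$$

This gives (C2). □

**Proof of Theorem 3.** For $\eta$ supported in $\mathcal D$, the function

$$x\mapsto\exp\{-\|x\|^2/2-\kappa(c-\eta_0-\eta^Tx)^2/2\}$$

is proportional to a normal density with precision matrix $I+\kappa\eta\eta^T$. The two densities for $c=0,1$ have Bayes direction vector $\kappa\eta$. Multiply these functions over the rows of $X$ with labels $y_c$, integrate over $(\eta_0,\eta_{\mathcal D})$, and sum over $\mathcal D$ with suitable positive weights. This represents $g_0M_c$ as a positive mixture of densities $f_c$ over $\Theta_s$, where $g_0$ is the standard normal density of $X$.

The mixture has finite mass. Indeed, under $g_0$, the quantity $\det(\tilde X_{\mathcal D}^T\tilde X_{\mathcal D})/N$ is a product of independent chi-squared variables with at least $n-s+1\ge2$ degrees of freedom each.

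If $\phi$ has errors no larger than those of $\phi_\kappa$ on $\Theta_s$, integration over the two mixtures gives

$$\int(\phi-\phi_\kappa)(M_1-M_0)g_0\,dX\ge0.$$

The integrand is nonpositive, so $\phi=\phi_\kappa$ almost everywhere on $\{M_0\ne M_1\}$. The function $M_1-M_0$ is analytic where all $\tilde X_{\mathcal D}$ have full rank. This domain is connected, because its complement is algebraic of codimension at least two. Take columns $y_1+w_j$ with small $w_j\in\mathcal T$ in general position. Then $R_{\mathcal D,1}<R_{\mathcal D,0}$ for every $\mathcal D$, so $M_1>M_0$. Hence $M_0\ne M_1$ almost everywhere, and $\phi_\kappa$ is admissible.

Keeping only the term $\mathcal D=\mathcal S$ shows that $I(R_{\mathcal S,0}\ge R_{\mathcal S,1})$ is admissible. The least squares updating formula makes $R_{\mathcal S,0}-R_{\mathcal S,1}$ a positive multiple of $2\hat y-1$, where $\hat y$ is the prediction at $x$ from the training labels coded as 0 and 1. When $n_0=n_1$, this has the sign of (2.2) with $t=0$. Thus $\phi_{\mathcal S}$ is admissible.

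Finally, suppose that $\mathcal A_c$ holds, and fix either label $c'$. For $\mathcal D\ne\mathcal S$, put $k=|\mathcal D\setminus\mathcal S|$ and $l=|\mathcal S\setminus\mathcal D|$. Let $h$ be the slope of $y_{c'}$ on $\tilde X_{\mathcal D}$ minus $\hat\eta$, both extended by zeros. Since $\|y_{c'}-y_c\|\le1$ and $|\hat r^T\bar Zh|\le\lambda\sqrt{Nk/\rho}\,\|\bar Zh\|$,

$$\begin{aligned}R_{\mathcal D,c'}-R_{\mathcal S,c'}&\ge\|\bar Zh\|^2-2\big(\lambda\sqrt{Nk/\rho}+1\big)\|\bar Zh\|\\&\ge\|\bar Zh\|^2/2-4N\lambda^2k/\rho-4\\&\ge l(\nu+5)-k(\nu-5)-4.\end{aligned}$$

Thus $R_{\mathcal D,c'}+\nu|\mathcal D|$ exceeds $R_{\mathcal S,c'}+\nu|\mathcal S|$ by at least $5(k+l)-4\ge1$. As $\kappa\to\infty$, the term $\mathcal S$ dominates both $M_0$ and $M_1$. Hence $\phi_\kappa\to\phi_{\mathcal S}$ almost everywhere on $\mathcal A_c$, and dominated convergence completes the proof. □
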